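# The Price of Reusing a Batch in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched elimination algorithms discard old rewards at every update. This gives them confidence radius $\sqrt{\log K}\wedge\sqrt d$ for $K$ surviving arms in dimension $d$. We ask what radius the best estimator achieves when the policy is updated once, the estimator knows the policy, and both batches are pooled.

For Gaussian noise, the answer at a fixed confidence level is neither classical radius. If the size of the first batch is randomized by a constant factor, the minimax radius is $\Theta((d\log 2K)^{1/4})$ for all $K\le e^d$. If the size is fixed, the radius is of order $\sqrt d$ exactly when $\log(K/\delta)/\delta\gtrsim\sqrt d$, where $\delta$ is the failure probability. Pooling thus moves the start of the large-$K$ regime from $\log K\approx d$ to $\log K\approx\sqrt d$.

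For one target and fixed $\delta$, every policy admits radius $O(d^{3/8})$, and some policy forces $\Omega(d^{1/3})$. The same bounds hold for post-selection inference, so no known selection rule requires Scheffé's $\sqrt d$. The gap between the exponents $1/3$ and $3/8$ remains open.

## 1. Introduction

An elimination algorithm for linear bandits rests on confidence intervals of the form
$$
|\psi_x-\langle x,\theta^*\rangle|\le\beta\,\|x\|_{H^{-1}},
$$
where $\psi_x$ is an estimate and $H$ is a Gram matrix. The radius $\beta$ multiplies the regret bound. The BLAE algorithm of Yu and Oh (2025) takes the smaller of two radii, roughly $\sqrt d$ and $\sqrt{\log(K/\delta)}$, where $K$ counts the arms that survived the previous batch. The first radius handles the large-$K$ regime and the second the small-$K$ regime.

The second radius requires the design to be independent of the noise. BLAE therefore estimates $\theta^*$ from the latest batch alone. Yu and Oh attribute the premature eliminations they observe in the algorithm of Ren et al. (2024) to its reuse of earlier batches. Recent algorithms with log-free regret also restart their statistics in every phase (Wang, 2026; Gopalan, 2027).

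Existing results do not show that this waste is necessary. Lower bounds against all estimators use designs that are updated many times, and examples with few updates concern least squares. Moreover, whoever runs a batched experiment knows the policy and could try to subtract the bias it creates. This leads to our question:

> *After one update of a known policy, how accurate can any estimator be, measured against the information in all the data?*

**Our Contributions.** Write $\kappa=\log(K/\delta)/\delta$.

- **The exact radius for a first batch of random size.** If the size varies by a relative amount $s\ge(d\kappa)^{-1/3}$, the minimax radius is $\Theta(\sqrt d\wedge(d\kappa/s)^{1/4})$, with no logarithmic slack (Theorem 1). For constant $s$ and $\delta$ and $K\le e^d$, this is the geometric mean of BLAE's two radii.
- **The exact threshold for a first batch of fixed size.** The radius is $\Theta(\sqrt d)$ if and only if $\kappa=\Omega(\sqrt d)$. Below this threshold it lies between $(d\kappa)^{1/3}$ and $d^{3/8}\kappa^{1/4}$, up to constants.
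- **A polynomial gain from knowing the policy.** Every estimator that sees only the arms and rewards needs radius $\Omega(\sqrt d)$, even for one target (Proposition 1).
- **Post-selection inference.** For every rule that selects a contrast of a Gaussian vector, there is a confidence interval polynomially shorter than Scheffé's. For some rule, every interval is polynomially longer than the naive one (Corollary 1).

**Table 1.** Confidence radii at fixed $\delta$, for $1\le K\le e^d$. The last four rows are worst cases over two-batch designs.

| Result | Data in $H$ | Radius |
|---|---|---|
| Yu and Oh (2025) | last batch | $O(\sqrt{\log 2K})$ |
| Abbasi-Yadkori et al. (2011) | all | $O(\sqrt{d\log T})$ |
| Proposition 1, policy unknown | all | $\Theta(\sqrt d)$ |
| **Theorem 1**, random size ($s=1$) | all | $\Theta((d\log 2K)^{1/4})$ |
| **Theorem 1**, fixed size, $\log 2K\ge\sqrt d$ | all | $\Theta(\sqrt d)$ |
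| **Theorem 1**, fixed size, $\log 2K\le\sqrt d$ | all | $\Omega((d\log 2K)^{1/3})$ and $O(d^{3/8}(\log 2K)^{1/4})$ |

## 2. Related Work

Sample splitting has been the standard route to $\sqrt{dT\log K}$ regret since Auer (2002). Without it, the self-normalized bound of Abbasi-Yadkori et al. (2011) has a radius that grows as $\sqrt d$. Least squares cannot avoid this factor (Lattimore and Szepesvári, 2020, Chapter 20).

Vakili et al. (2021) asked whether adaptive designs admit tighter intervals. Lattimore (2023) and Khamaru et al. (2021) proved lower bounds for general estimators, using designs with many updates. Zhang et al. (2020) give asymptotically valid inference for batched bandits by estimating within each batch. Jin (2026) finds the factor $(d\log K)^{1/4}$ in a different problem, the regret against adaptively chosen action sets. To our knowledge, no polynomial lower bound against all estimators and no $o(\sqrt d)$ upper bound has been published for a known two-batch policy.

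In post-selection inference, the intervals of Scheffé (1953) cover all contrasts with radius of order $\sqrt d$. Berk et al. (2013) show that this order can be needed by intervals that are centered at least squares and protect against all model-selection rules. Conditional methods use the selection rule (Lee et al., 2016), but their intervals can have infinite expected length (Kivaranovic and Leeb, 2021). One can also change the rule so that it sees a noisy copy of the data (Tian and Taylor, 2018). Here the rule is arbitrary and sees all the data.

Our proofs borrow three ideas:

- Telescoping the Bayes error over a random signal-to-noise ratio comes from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).
- The lower bound uses Gaussian random codes and the fluctuations of their information density, as in Polyanskiy et al. (2010).
- Elder (2016) used codes to create posterior uncertainty in Bayesian adaptive data analysis with many queries.

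## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Logarithms are natural unless a base is shown, and $1/0=\infty$. The letters $c,C$ denote positive universal constants. All rules and estimators are measurable.

### 3.2 Problem Setting: Pooling Two Batches

Pulling an arm $x\in\mathbb R^d$ returns $r=\langle x,\theta^*\rangle+\eta$. A *two-batch design with jitter* $s\in[0,1]$ proceeds as follows.

1. A fixed finite list of arms is pulled $N$ times. The count $N$ is uniform on $\{n,\dots,n+\lfloor sn\rfloor\}$ and independent of the noise. We require $n\ge d$ when $s>0$. The case $s=0$ is an arbitrary fixed first batch.
2. The policy sees the whole first batch and a random seed. It chooses a finite list of arms for the second batch and $K$ nonzero *targets* $x_1,\dots,x_K\in\mathbb R^d$, such as surviving arms or their differences.
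3. The second batch is pulled.

For batch $i$, let $V_i=\sum xx^\top$ and $S_i=\sum xr$, summing over its pulls. The pooled Gram matrix is $H=I+V_1+V_2$.

**The minimax radius.** Let $\beta^*(d,K,\delta,s)$ be the infimum of all $\beta$ with the following property. For every such design there are estimators $\psi_1,\dots,\psi_K$, functions of the data and the seed, such that
$$
\mathbb P_{\theta^*}\Big(|\psi_a-\langle x_a,\theta^*\rangle|\le\beta\|x_a\|_{H^{-1}}\ \text{ for all }a\le K\Big)\ge1-\delta
\qquad\text{whenever }\|\theta^*\|\le1 .
$$
The estimators may be tailored to the design. The probability includes the draw of $N$.

**The selection model.** Both of our bounds pass through a simpler experiment. An unknown $\vartheta\in\mathbb R^p$, with $p\le d$, is observed as
$$
Y=\vartheta+Z/\sqrt\tau,\qquad Z\sim\mathcal N(0,I_p),\qquad \tau=N/n\in[1,1+s].
$$
We also observe a variable $U$ that includes $\tau$, is independent of $Z$, and has a law free of $\vartheta$. A known rule selects vectors $u_a=u_a(U,Y)$ with $\|u_a\|\le1$. The task is to estimate $\langle u_a,\vartheta\rangle$ for all $a\le K$.

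## 4. Estimator: Corrected Pooled Least Squares

Let $\hat\theta=H^{-1}(S_1+S_2)$ and $V_0=V_1/\tau$. The matrix $V_0$ is deterministic. On its range, define
$$
\vartheta=V_0^{1/2}\theta^*,\qquad Y=\tau^{-1}V_0^{-1/2}S_1,\qquad u_a=\frac{V_1^{1/2}H^{-1}x_a}{\|x_a\|_{H^{-1}}}.
$$
Let $U$ consist of $N$, the least squares residuals of the first batch, and the seed. Under Gaussian noise this is an instance of the selection model. Indeed, $(U,Y)$ determines the first batch and hence $u_a$, and $V_1\preceq H$ gives $\|u_a\|\le1$.

Our estimator is
$$
\psi_a=\langle x_a,\hat\theta\rangle-\sqrt\tau\,\|x_a\|_{H^{-1}}\,b_a(U,Y).\tag{1}
$$
The correction $b_a$ predicts the selected noise $\langle u_a,Y-\vartheta\rangle$ and is supplied by Lemma 2. It depends on what the policy would have done on other data. We obtain it from a minimax argument and do not claim that it can be computed efficiently.

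## 5. Confidence Analysis

### 5.1 Assumptions

**Assumption 1.** All pulled arms and $\theta^*$ have norm at most one.

**Assumption 2.** The noise variables are independent and standard normal.

Our lower bounds therefore also apply to the class of 1-subgaussian noises. The upper bounds use normality.

### 5.2 Minimax Radius for Pooled Data

**Theorem 1.** *Let $d\ge3$, $K\ge1$, $\delta\in[e^{-d},1/10]$, $s\in[0,1]$ and $\kappa=\log(K/\delta)/\delta$. Define*
$$
\beta_-=\sqrt d\wedge\Big(\frac{d\kappa}{s}\Big)^{1/4}\wedge(d\kappa)^{1/3},
\qquad
\beta_+=\sqrt d\wedge\Big(\frac{d\kappa}{s}\Big)^{1/4}\wedge d^{3/8}\kappa^{1/4}.
$$
*Then*
$$
c\,\beta_-\le\beta^*(d,K,\delta,s)\le C\,\beta_+ .
$$
*The lower bound uses polynomially many pulls in $d$. For $K=1$ it holds even when the target is a coordinate vector fixed in advance and the second batch pulls a single arm repeatedly.*

**Discussion of Theorem 1.** We have $\beta_-=\beta_+$ whenever $s\ge(d\kappa)^{-1/3}$ or $\kappa\ge\sqrt d$. In particular,
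$$
\beta^*(d,K,\delta,1)\asymp\sqrt d\wedge\Big(\frac{d\log(K/\delta)}{\delta}\Big)^{1/4}
$$
throughout the stated range. The dependence on $K$ is logarithmic, but the dependence on $1/\delta$ is polynomial until the radius reaches $\sqrt d$.

For $s=0$, the theorem shows that $\beta^*=o(\sqrt d)$ if and only if $\kappa=o(\sqrt d)$. At fixed confidence this means $\log K=o(\sqrt d)$. For one target it means $\delta\sqrt d/\log d\to\infty$.

For one target at fixed confidence, the radius is $\Theta(d^{1/4})$ at $s=1$ and $\Theta(d^{1/3})$ at $s=d^{-1/3}$. For smaller $s$, including $s=0$, our bounds do not match.

**Corollary 1 (Post-selection inference).** *Let $Y\sim\mathcal N(\vartheta,I_d)$, with $d$ large. For every rule $u$ that selects a unit vector, there is an interval of length $Cd^{3/8}$ that covers $\langle u(Y),\vartheta\rangle$ with probability at least $0.9$ for all $\vartheta\in\mathbb R^d$. For some rule, every interval with this coverage has expected length at least $cd^{1/3}$ at some $\vartheta$.*

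### 5.3 Proof Sketch of Theorem 1

We state three lemmas about the selection model and prove them in the appendices. Put
$$
\Lambda=d^{3/2}\wedge(d/s).
$$
For a prior on $\vartheta$, let $M(t)=\mathbb E\|\vartheta-\mathbb E[\vartheta\mid\vartheta+Z/\sqrt t]\|^2$ be the Bayes error at precision $t$.

**Lemma 1 (The Bayes error falls slowly).** *For every finitely supported prior and every $h\ge1/d$,*
$$
\mathbb E[M(\tau)-M(\tau+h)]\le5\Lambda h.
$$

Imagine a fresh sample of relative size $h$, drawn after the selection. It would determine all $K$ targets to within about $\sqrt{\log(2K)/h}$. By Lemma 1, it would move the posterior mean by only about $\sqrt{\Lambda h}$. So the posterior mean is already accurate without the fresh sample. Balancing the two terms produces the fourth root, and duality removes the prior.

**Lemma 2 (Uniform bias correction).** *For every selection rule, $h\ge1/d$ and $w\ge0$, there is a function $b(U,Y)\in\mathbb R^K$ such that, for all $\vartheta\in\mathbb R^p$,*
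$$
\mathbb E_\vartheta\Big(\max_{a\le K}\big|\langle u_a,Y-\vartheta\rangle-b_a\big|-w\Big)_+^2\le10\Lambda h+\frac{32K}{h}\,e^{-hw^2/8}.
$$

For the lower bound, we split the coordinates into blocks of size $m$. Each block of $\vartheta$ is either Gaussian or a word from a random code. With probability about $\log(K/\delta)/(\sqrt m+sm)$, a block's word can be shortlisted from $Y$ but cannot be confirmed. The word and the Gaussian explanation then disagree by about $\sqrt m$ in a direction that the policy can compute. There are about $d/m$ blocks, and equating the total probability with $\delta$ gives $m\approx\beta_-^2$.

**Lemma 3 (Unresolved codewords).** *Let $d$ exceed a universal constant $d_0$, let $\delta\in[1/d,1/10]$, and let $K\le e^d$. There are a prior on $\mathbb R^p$, with $p\le d-1$ and $\mathbb E\|\vartheta\|\le10\sqrt d/\delta$, and unit vectors $u_1(\tau,Y),\dots,u_K(\tau,Y)$ with the following property. For any intervals $I_1,\dots,I_K$ computed from $(U,Y)$,*
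$$
\mathbb P\big(\text{for some }a,\ \langle u_a,\vartheta\rangle\notin I_a\ \text{ or }\ |I_a|\ge c\beta_-\big)\ge5\delta/4.
$$

## 6. Why Do Standard Estimators Miss the Gain?

Call an estimator *policy-blind* if it is one function of the pulled arms, rewards and targets, used for all designs. Least squares, ridge regression and the posterior mean under a fixed prior are examples. The following is a version of the classical observation that a selected contrast can attain Scheffé's bound.

**Proposition 1.** *Let $d\ge37$ and $s\in[0,1]$. For every policy-blind estimator $\psi$ of $\theta^*_d$, there are a two-batch design with jitter $s$ and a parameter $\|\theta^*\|\le1$ such that*
$$
\mathbb P\Big(|\psi-\theta_d^*|>\tfrac1{11}\sqrt{d-1}\,\|e_d\|_{H^{-1}}\Big)\ge\tfrac25 .
$$

So the improvement in Theorem 1 cannot come from the likelihood alone.

Theorem 1 also supports BLAE's batch-wise estimator. BLAE works with failure probability at most $1/T$. When $T\ge d$, this gives $\kappa\ge d$, so the pooled radius is $\Omega(\sqrt d)$ even for one fixed target, a known policy and a random batch size. No general replacement for least squares can keep the small-$K$ radius together with the pooled norm. This is a worst case over policies, and it does not show that any particular published algorithm fails.

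## 7. Conclusion

One policy update makes pooled confidence intervals polynomially wider for every estimator. At moderate confidence, an estimator that knows the policy still does polynomially better than $\sqrt d$. We determined the minimax radius up to constants when $s\ge(d\kappa)^{-1/3}$ or $\kappa\ge\sqrt d$. We did not determine it in the remaining range. Our lower bounds apply to any number of batches from two upward, while our upper bounds are proved for two.

# Appendix

## A. Proof of Lemma 1

The function $M$ is nonincreasing, because an observation can be degraded by adding noise. Using the observation itself as the estimator shows that $0\le M(t)\le d$ for $t\ge1$.

**The bound $5d^{3/2}h$.** Fix $t\ge1$ and $\epsilon\in(0,1)$, and put $t'=t+\epsilon$. Let $f$ be the posterior mean function at precision $t'$. In the experiment $Y=\vartheta+Z/\sqrt{t'}$, its loss is
$$
g=\|f(Y)-\vartheta\|^2=\|Z-\mathbb E[Z\mid Y]\|^2/t'.
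$$
The inequalities of Minkowski and Jensen give
$$
(\mathbb Eg^2)^{1/2}\le4(\mathbb E\|Z\|^4)^{1/2}=4\sqrt{p(p+2)}\le4\sqrt3\,d.
$$
Let $D$ be the density of $\mathcal N(0,I/t)$ with respect to $\mathcal N(0,I/t')$, evaluated at $Y-\vartheta$. A Gaussian integral gives
$$
\mathbb ED^2=\big(1-(\epsilon/t)^2\big)^{-p/2}\le(1-\epsilon^2)^{-d/2}.
$$
At precision $t$, the estimator $f$ has risk $\mathbb E[gD]$, which is at least $M(t)$. By Cauchy–Schwarz,
$$
M(t)-M(t+\epsilon)\le\mathbb E[g(D-1)]\le4\sqrt3\,d\sqrt{(1-\epsilon^2)^{-d/2}-1}.
$$
Divide $[t,t+h]$ into equal steps of length $\epsilon$, sum, and let $\epsilon\to0$. This yields
$$
M(t)-M(t+h)\le4\sqrt3\,d\sqrt{d/2}\;h\le5d^{3/2}h.
$$

**The bound $2dh/s$.** Let $s>0$, so that $hn\ge1$. Put $q=\lceil hn\rceil\le2hn$, $J=\lfloor sn\rfloor+1\ge sn$ and $M_i=M(1+i/n)$. Then
$$
\mathbb E[M(\tau)-M(\tau+h)]\le\frac1J\sum_{i=0}^{J-1}(M_i-M_{i+q})=\frac1J\sum_{i=0}^{q-1}(M_i-M_{i+J})\le\frac{qd}J\le\frac{2dh}s.
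$$
The two bounds together prove the lemma. ∎

## B. Proof of Lemma 2

Let $\mathcal L(\vartheta,b)$ denote the left side of the claimed inequality and $A$ its right side.

**Step 1: a correction for each prior.** Draw $\vartheta$ from a finitely supported prior $\pi$, independently of $(U,Z)$. Put $\bar\vartheta=\mathbb E[\vartheta\mid U,Y]$ and $b^\pi_a=\langle u_a,Y-\bar\vartheta\rangle$.

For the analysis only, let $Y'=\vartheta+Z'/\sqrt h$, where $Z'$ is a fresh standard normal vector. Put $\mathcal G=\sigma(U,Y,Y')$ and $\bar\vartheta'=\mathbb E[\vartheta\mid\mathcal G]$. Then
$$
\langle u_a,Y-\vartheta\rangle-b_a^\pi=\langle u_a,\bar\vartheta-\bar\vartheta'\rangle+X_a,
\qquad X_a=\langle u_a,\bar\vartheta'-\vartheta\rangle.\tag{2}
$$
Given $U$, the pair $(Y,Y')$ is equivalent to one observation of precision $\tau+h$. Orthogonality of conditional expectations and Lemma 1 give
$$
\mathbb E\|\bar\vartheta-\bar\vartheta'\|^2=\mathbb E[M(\tau)-M(\tau+h)]\le5\Lambda h.\tag{3}
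$$

Let $\zeta_a=\langle u_a,Z'\rangle$. Since $u_a$ is independent of $Z'$, we have $\mathbb Ee^{\lambda\zeta_a}\le e^{\lambda^2/2}$ for all real $\lambda$. Since $u_a$ and $Y'$ are $\mathcal G$-measurable, $\sqrt hX_a=\zeta_a-\mathbb E[\zeta_a\mid\mathcal G]$. Cauchy–Schwarz and Jensen give
$$
\mathbb Ee^{\lambda\sqrt hX_a}\le(\mathbb Ee^{2\lambda\zeta_a})^{1/2}(\mathbb Ee^{-2\lambda\zeta_a})^{1/2}\le e^{2\lambda^2}.
$$
Hence $\mathbb P(\max_a|X_a|>y)\le2Ke^{-hy^2/8}$, and
$$
\mathbb E\big(\max_a|X_a|-w\big)_+^2\le\int_0^\infty4Ky\,e^{-h(w+y)^2/8}\,dy\le\frac{16K}he^{-hw^2/8}.\tag{4}
$$
By (2), the loss of $b^\pi$ is at most $2\|\bar\vartheta-\bar\vartheta'\|^2+2(\max_a|X_a|-w)_+^2$. So (3) and (4) give
$$
\sum_\vartheta\pi(\vartheta)\,\mathcal L(\vartheta,b^\pi)\le A.\tag{5}
$$
Because $\bar\vartheta$ is bounded, $b^\pi$ has finite risk at every point of $\mathbb R^p$.

**Step 2: finitely many parameters.** Let $P_\vartheta$ be the law of $(U,Y)$. These laws have the same null sets, so $\mathcal L(\vartheta,\cdot)$ is a well-defined convex function from $L^2(P_0;\mathbb R^K)$ to $[0,\infty]$.

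Fix a finite set $F\subset\mathbb R^p$ and $\epsilon>0$. The set
$$
\{y\in\mathbb R^F:\ \text{some }b\text{ has }\mathcal L(\vartheta,b)\le y_\vartheta\text{ for all }\vartheta\in F\}
$$
is convex and nonempty. Suppose it misses the open orthant $(-\infty,A+\epsilon)^F$. A separating hyperplane then has nonnegative coefficients, which we normalize to a prior $\pi$ on $F$. Every $b$ with finite risks on $F$ would have $\pi$-average risk at least $A+\epsilon$, contradicting (5). So some $b$ has risk below $A+\epsilon$ throughout $F$.

**Step 3: all parameters.** For $\vartheta\in\mathbb R^p$ and $\epsilon>0$, let
$$
\mathcal C_{\vartheta,\epsilon}=\{b\in L^2(P_0;\mathbb R^K):\mathcal L(\vartheta,b)\le A+\epsilon\}.
$$
This set is convex. It is norm closed, by Fatou's lemma along an almost surely convergent subsequence. It is therefore weakly closed.

The set $\mathcal C_{0,1}$ is bounded, hence weakly compact. By Step 2, every finite intersection of these sets is nonempty. The whole family thus has a common point, which is the required $b$. ∎

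## C. Proof of Lemma 3

**Step 1: parameters.** Let $c_0=10^{-6}$, and put
$$
m=\lfloor c_0\beta_-^2\rfloor,\qquad L=\max\big\{1,\lfloor\tfrac18\log_2(K/\delta)\rfloor\big\}.
$$
Let $\mathcal R$ be the set of integers in $[\,m/2-7\sqrt m,\ m/2+6\sqrt m+sm+L\,]$. Put
$$
W=|\mathcal R|,\qquad k=\lceil360\,\delta W/L\rceil,\qquad p=km.
$$
We have $\beta_-^2\ge\sqrt d$, $\ \log(K/\delta)/16\le L\le d$, and $12\sqrt m\le W\le14\sqrt m+sm+L$. For $d\ge d_0$ it follows that
$$
m\ge196,\qquad\log_2(8W)\le\sqrt m,\qquad W\ge16d^{1/8}.\tag{6}
$$
In particular, the elements of $\mathcal R$ are nonnegative.

The definition of $\beta_-$ gives $m\le c_0d$, $\ m^{3/2}\le c_0d\kappa$ and $sm^2\le c_0d\kappa$. Since $\delta\kappa\le16L$,
$$
p\le m+360\delta m+\frac{360\delta}L\big(14m^{3/2}+sm^2\big)\le(37+86400)c_0d\le d-1.
$$
If $L\ge2$, then $K/\delta\ge2^{16}$ and $2^L\le(K/\delta)^{1/8}\le Kd^{1/8}$. In that case
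$$
8k2^L\le8Kd^{1/8}+2880\,KW(\delta/K)^{7/8}\le KW.\tag{7}
$$

**Step 2: the prior.** Split $\mathbb R^p$ into $k$ blocks of dimension $m$. For each block and each $R\in\mathcal R$, draw $2^R$ *words of rate $R$*. All words are independent $\mathcal N(0,I_m)$ vectors, and we call their collection the codebook.

Given the codebook, the blocks $\vartheta_j$ are independent:

- With probability $8/9$, block $j$ is *Gaussian*, and $\vartheta_j\sim\mathcal N(0,I_m)$.
- Otherwise we draw a uniform rate from $\mathcal R$, and then a uniform word of that rate from block $j$. This word is *sent*, meaning that $\vartheta_j$ equals it.

If block $j$ is Gaussian, its posterior is $\mathcal N(\mu_j,I/(1+\tau))$ with $\mu_j=\tau Y_j/(1+\tau)$. Let $\rho_j$ be the density of this law with respect to $\mathcal N(0,I_m)$, so that
$$
\log\rho_j(z)=\frac m2\log(1+\tau)+\frac{\|z\|^2-(1+\tau)\|z-\mu_j\|^2}2.\tag{8}
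$$
By Bayes' rule, the posterior odds that a given word $z$ of rate $R$ was sent, against the block being Gaussian, are
$$
o(z)=\frac{2^{-R}\rho_j(z)}{8W}.\tag{9}
$$

**Step 3: the selection rule.** Say that a word is *in range* if $2^{-L}<o(z)\le1$. A word $z$ of block $j$ is a *candidate* if:

- it is in range;
- $\|z-\mu_j\|\ge\sqrt m/3$;
- the odds of all words of block $j$ sum to at most $2$.

Select the first $K$ candidates in a fixed order, or all of them if there are fewer. For a selected word $z$ of block $j$, let $u_a=(z-\mu_j)/\|z-\mu_j\|$, supported on that block. Set any remaining $u_a$ to $e_1$.

Condition on the codebook and the data. Consider intervals $I_a$ that are all shorter than $\sqrt m/3$. There are two cases.

- For some selected word, $I_a$ misses the half-line $(-\infty,\langle u_a,\mu_j\rangle]$. Its block is Gaussian with posterior probability at least $1/3$. So $I_a$ fails with posterior probability at least $1/6$.
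- Otherwise each selected word $z$ has $\langle u_a,z\rangle\notin I_a$. Then some interval fails whenever a selected word was sent.

Thus the posterior probability that some interval fails or has length at least $\sqrt m/3$ is at least
$$
\omega=\tfrac16\wedge\mathbb P(\text{a selected word was sent}\mid\text{codebook},\tau,Y).\tag{10}
$$
Until Step 7, probabilities include the draw of the codebook.

**Step 4: sent words.** Condition on $\tau$, on block $j$ sending a word, and on that word's rate. Then $\vartheta_j\sim\mathcal N(0,I_m)$, and the law of $(\vartheta_j,Y_j)$ does not depend on the rate.

Both $\|\vartheta_j\|^2$ and $(1+\tau)\|\vartheta_j-\mu_j\|^2$ are $\chi^2_m$ variables. By Chebyshev's inequality, both lie within $4\sqrt m$ of $m$ with probability at least $3/4$. Call the block *typical* in that case. Since $1\le\tau\le1+s\le2$, a typical block has $\|\vartheta_j-\mu_j\|\ge\sqrt m/3$, and (8) gives
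$$
\frac m2-6\sqrt m\le\log_2\rho_j(\vartheta_j)\le\frac m2+6\sqrt m+sm.
$$
By (9), the sent word is in range exactly when its rate lies in $[y,y+L)$, where $y=\log_2\rho_j(\vartheta_j)-\log_2(8W)$. This interval contains $L$ integers. For a typical block, they all belong to $\mathcal R$ by (6).

Let $E_j$ be the event that block $j$ sends a word that is in range. Let $G_j\subseteq E_j$ be the event that the block is also typical. We have shown that
$$
\mathbb P(G_j\mid\tau)\ge\frac19\cdot\frac34\cdot\frac LW=\frac L{12W},
\qquad
\mathbb P(E_j\mid\tau)\le\frac L{9W}.\tag{11}
$$
The blocks are independent given $\tau$. By the choice of $k$, some $G_j$ occurs with probability at least $1-e^{-30\delta}$.

**Step 5: unsent words.** Condition on $\tau$, $\vartheta$, $Y$ and the identities of the sent words. The unsent words are still independent standard normal vectors. For $z\sim\mathcal N(0,I_m)$ and any interval $Q$, (9) gives
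$$
\mathbb E\sum_{\substack{z'\text{ unsent}\\ \text{in block }j}}o(z')\,\mathbf 1\{o(z')\in Q\}
\le\frac1{8W}\,\mathbb E_z\Big[\rho_j(z)\cdot\#\Big\{R\in\mathcal R:\frac{2^{-R}\rho_j(z)}{8W}\in Q\Big\}\Big].
$$
Recall that $\mathbb E_z\rho_j(z)=1$. Taking $Q=(0,\infty)$ shows that the unsent words of a block have expected total odds at most $1/8$.

For $Q=(2^{-i-1},2^{-i}]$, at most one rate is counted. So the expected number of unsent words with odds in this $Q$ is at most $2^{i+1}/(8W)$. Summing over $0\le i<L$, a block has at most $2^L/(4W)$ unsent words in range, in expectation.

**Step 6: combining the blocks.** Condition on $\tau$ and on $j$ being the first index for which $G_j$ occurs. By Step 5 and Markov's inequality, the unsent odds in block $j$ sum to at most one with probability at least $7/8$. The sent word of block $j$ is then a candidate.

*Case $L=1$.* Every candidate has posterior probability at least $(1/2)/3=1/6$. So $\omega=1/6$ whenever a candidate exists, and
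$$
\mathbb E\omega\ge\frac16\cdot\frac78\,(1-e^{-30\delta}).
$$

*Case $L\ge2$.* For $i\ne j$, our conditioning does not increase the probability of $E_i$, because $G_i\subseteq E_i$. By (11), Step 5 and (7), the expected number of other words in range is at most
$$
k\Big(\frac L{9W}+\frac{2^L}{4W}\Big)\le\frac{3k2^L}{8W}\le\frac{3K}{64}.
$$
So there are at least $K$ such words with probability at most $3/64$. The sent word of block $j$ is therefore selected with probability at least $1-\frac18-\frac3{64}=\frac{53}{64}$. By (10), $\mathbb E\omega$ is at least one sixth of the probability that a sent word is selected.

In both cases, concavity of $\delta\mapsto1-e^{-30\delta}$ on $[0,1/10]$ gives
$$
\mathbb E\omega\ge\frac{53}{384}(1-e^{-30\delta})\ge\frac{53}{384}(1-e^{-3})\cdot10\delta\ge1.3\,\delta.
$$

**Step 7: fixing the codebook.** Averaged over the codebook, $\vartheta$ is standard normal. By Markov's inequality, the codebooks with $\mathbb E[\|\vartheta\|\mid\text{codebook}]>10\sqrt d/\delta$ have probability at most $\delta/10$. They contribute at most $\delta/60$ to $\mathbb E\omega$.

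Some other codebook therefore has $\mathbb E[\omega\mid\text{codebook}]\ge5\delta/4$. Fix it. Since $\sqrt m/3\ge c\beta_-$, the lemma follows from Step 3. ∎

## D. Proof of Theorem 1 and Corollary 1

**Upper bound.** Put $v_a=H^{-1}x_a/\|x_a\|_{H^{-1}}$, so that $v_a^\top Hv_a=1$. The estimator (1) satisfies
$$
\frac{\psi_a-\langle x_a,\theta^*\rangle}{\|x_a\|_{H^{-1}}}
=\sqrt\tau\big(\langle u_a,Y-\vartheta\rangle-b_a\big)+\langle v_a,S_2-V_2\theta^*\rangle-\langle v_a,\theta^*\rangle.\tag{12}
$$
The last term has absolute value at most one. Given $(U,Y)$, the middle terms are jointly distributed as $\langle V_2^{1/2}v_a,Z_2\rangle$, where $Z_2\sim\mathcal N(0,I_d)$ and $\|V_2^{1/2}v_a\|\le1$. Note also that $\beta_+=\sqrt d\wedge(\Lambda\kappa)^{1/4}$.

Suppose first that $\Lambda\kappa>d^2$, and take $b=0$. Then (12) is bounded in absolute value by $\|Z\|+\|Z_2\|+1$ for all $a$. Each of the two norms is at most $\sqrt d+\sqrt{2\log(2/\delta)}\le3\sqrt d$ with probability at least $1-\delta/2$. So $\beta^*\le7\sqrt d$.

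Now suppose that $\Lambda\kappa\le d^2$, and put $\ell=\log(K/\delta)$. Apply Lemma 2 with
$$
h=\frac\ell{\sqrt{\Lambda\kappa}}\ge\frac1d,\qquad w=8(\Lambda\kappa)^{1/4}.
$$
Then $hw^2=64\ell$ and $\Lambda h^2=\ell\delta$. By Markov's inequality,
$$
\mathbb P_\vartheta\Big(\max_a|\langle u_a,Y-\vartheta\rangle-b_a|>2w\Big)\le\frac{10\,\ell\delta+32K(\delta/K)^8}{64\,\ell}\le\frac\delta2.\tag{13}
$$
With probability at least $1-\delta/2$, all the middle terms of (12) are at most $\sqrt{2\log(4K/\delta)}\le2\sqrt\ell$ in absolute value. Since $\Lambda\ge d$, we have $\ell\le\kappa\le d\le\Lambda$, and so $1\le\sqrt\ell\le(\Lambda\kappa)^{1/4}$. Using $\tau\le2$, we conclude that
$$
\beta^*\le(16\sqrt2+3)(\Lambda\kappa)^{1/4}.
$$

**Lower bound.** For $d\le d_0$, it suffices to show $\beta^*\ge1/2$. Pull only $e_1$, take the target $e_1$, and consider $\theta^*=\pm e_1/(2\sqrt n)$. The two laws have relative entropy at most $1$. By Pinsker's inequality, the two error probabilities of any test sum to more than $1/5$. A valid radius below $1/2$ would give a test with both errors at most $1/10$.

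Now let $d>d_0$. Raising $\delta$ to $1/d$, or lowering $K$ to $\lfloor e^d\rfloor$, cannot increase $\beta^*$ and leaves $\beta_-=\sqrt d$. So we may assume the hypotheses of Lemma 3. Take $n=10^5d^5$, and draw $\vartheta$ from the prior of that lemma. Then
$$
3\,\mathbb E\|\vartheta\|/\sqrt n\le\delta/10.\tag{14}
$$
The first batch pulls each of $e_1,\dots,e_p$ exactly $N$ times. Let the first $p$ coordinates of $\theta^*$ be $\vartheta/\sqrt n$, and let the others be zero. The vector of sample means, multiplied by $\sqrt n$, is the observation $Y$ of the selection model.

Take the targets $x_a=u_a$ and an empty second batch. Then $\|x_a\|_{H^{-1}}\le n^{-1/2}$. Intervals of radius $\beta$, multiplied by $\sqrt n$, are intervals for $\langle u_a,\vartheta\rangle$ of length at most $2\beta$. If $2\beta<c\beta_-$, Lemma 3 shows that they fail with probability at least $5\delta/4$.

By (14) and Markov's inequality, $\|\theta^*\|>1$ has prior probability at most $\delta/10$. So the failure probability exceeds $\delta$ at some $\theta^*$ in the unit ball. Hence $\beta^*\ge c\beta_-/2$.

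**Lower bound for a target fixed in advance.** Let $K=1$, write $u=u_1$, and take the target $e_d$. Keep the first batch, but now draw $\theta_d^*$ uniformly from $[-\frac12,\frac12]$, independently of $\vartheta$. The second batch pulls the unit vector $(u+e_d)/\sqrt2$ exactly $2N$ times. For every $y\in\mathbb R^d$,
$$
\langle e_d,y\rangle^2\le2\langle u+e_d,y\rangle^2+2\langle u,y\rangle^2\le\frac2N\,y^\top Hy.
$$
Hence $\|e_d\|_{H^{-1}}\le\sqrt{2/n}$.

The rewards of the second batch have mean $\xi/\sqrt2$, where
$$
\xi=\theta_d^*+\langle u,\vartheta\rangle/\sqrt n.
$$
An interval $I$ contains $\theta_d^*$ if and only if $\sqrt n(\xi-I)$ contains $\langle u,\vartheta\rangle$. If $I$ has radius $\beta$ in the pooled norm, the latter interval has length at most $2\sqrt2\beta$.

Given $\vartheta$, $u$ and the first batch, $\xi$ is uniform on a unit interval centered at $\langle u,\vartheta\rangle/\sqrt n$. Replace it by an independent uniform variable on $[-\frac12,\frac12]$. This changes the joint law by at most $\mathbb E\|\vartheta\|/\sqrt n$ in total variation. Under the new law, $\xi$ and the noise of the second batch can be included in $U$, so Lemma 3 applies to the interval $\sqrt n(\xi-I)$.

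Finally, $\|\theta^*\|>1$ requires $\|\vartheta\|>\sqrt n/2$, which has probability at most $2\,\mathbb E\|\vartheta\|/\sqrt n$. If $2\sqrt2\beta<c\beta_-$, then by (14) some $\theta^*$ in the unit ball has failure probability at least
$$
\frac{5\delta}4-\frac{3\,\mathbb E\|\vartheta\|}{\sqrt n}>\delta.
$$
Both constructions use $O(d^6)$ pulls. This proves Theorem 1. ∎

**Proof of Corollary 1.** Take $s=0$, $K=1$ and $\delta=1/10$. For large $d$ we have $\Lambda\kappa\le d^2$. Then (13), which holds for all $\vartheta\in\mathbb R^d$, gives a valid interval centered at $\langle u,Y\rangle-b$, of length $4w=O(d^{3/8})$.

Conversely, under the prior of Lemma 3, an interval with coverage $0.9$ has length at least $cd^{1/3}$ with probability at least $1/8-1/10=1/40$. The bound on the expected length follows. ∎

## E. Proof of Proposition 1

Let $p=d-1$ and $n=10^4d$. Draw $\vartheta\sim\mathcal N(0,I_p)$ and an independent uniform sign $\sigma$. Put
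$$
\mu=\frac{\tau Y}{1+\tau},\qquad u=\sigma\,\frac{\vartheta-\mu}{\|\vartheta-\mu\|}.
$$
For each fixed pair $(\vartheta,\sigma)$, the vector $u$ is a function of the first batch. So each pair defines a legitimate policy.

Given $(\tau,Y)$, the vector $\vartheta-\mu$ is a centered spherical Gaussian. Hence $u$, $\sigma$ and $\|\vartheta-\mu\|$ are conditionally independent, and
$$
\langle u,\vartheta\rangle=\langle u,\mu\rangle+\sigma\|\vartheta-\mu\|.
$$
Since $p\ge36$ and $\tau\le2$, Chebyshev's inequality gives $\|\vartheta-\mu\|\ge\sqrt p/3$ with conditional probability at least $7/8$. An interval computed from $(U,Y,u)$ and shorter than $\sqrt p/3$ therefore fails with probability at least $7/16$.

Now use the fixed-target construction of Appendix D with this $u$. A policy-blind estimator is the same function of the data for every $(\vartheta,\sigma)$, so the reduction there yields an interval computed from $(U,Y,u)$. For $\beta=\sqrt p/11$, its length is at most $2\sqrt2\beta<\sqrt p/3$.

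Some $\sigma$ and some $\theta^*$ in the unit ball, with the corresponding policy, thus have failure probability at least $7/16-3\sqrt{d/n}\ge2/5$. ∎
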